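\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\def\1{{\mathbf 1}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Pc{{\mathcal P}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Ec{{\mathcal E}}
\def\e{\varepsilon}
\def\la{\lambda}
\def\lo{\underline{\sigma}_K}
\def\hi{\overline{\sigma}_K}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]

\title[The price of confidence under partial monitoring]{The price of confidence under partial monitoring with observed mixed actions}
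\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the tail of the regret in the partial monitoring game of Bayraktar, Ekren and Zhang, with $K$ actions and $T$ rounds. For even $K$ and for $K=3$, we find the smallest regret that can be guaranteed with probability $1-\delta\geq 1/2$, up to an additive error $O(\sqrt T+\log(K/\delta))$. For the other $K$, the constants in our upper and lower bounds differ by $O(K^{-2})$. If $\delta\geq 1/K$, the answer is the classical full information bound. If $\delta<1/K$, it is $\sigma_K\sqrt{2T\log(K/\delta)}$, where $\sigma_K^2=\frac12-\frac1{4(K-1)}$ for even $K$ and $\sigma_3^2=\frac{28}{81}$. For even $K$, the same constant gives the minimax law of the iterated logarithm. Our strategies come from potentials that are nonlinear in the belief, and we prove that linear potentials cannot attain these constants.
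\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how small a forecaster can make the regret, with probability at least $1-\delta$, in the prediction game of Bayraktar, Ekren and Zhang \cite{BEZ}. There are $K\geq2$ actions with rewards in $\{0,1\}$. In every round the adversary selects a law for the reward vector and the forecaster selects an action. Both then see that law and the reward of the selected action, while the other rewards stay hidden from both. The game therefore lies between \emph{prediction with expert advice} and the \emph{adversarial bandit problem}.

PDE and potential methods for the full information game were developed in \cite{DK,KKW}. They were carried over to the present game in \cite{BEZ}, where the state is the conditional law $m$ of the regret vector and the formal scaling limit is an equation on Wasserstein space. Potentials linear in $m$ are used there to place the minimax expected regret asymptotically between $\frac12M_K\sqrt T$ and $M_K\sqrt T$, where $M_K\leq\sqrt{2\log K}$ is the expected maximum of $K$ independent standard normals. It is also suggested in \cite[Remark 4.2]{BEZ} that nonlinear potentials should give better bounds. Comparison principles followed in \cite{BEZ2,BEHZ}, and the second of these papers bounds the upper limit of the rescaled expected regret by a viscosity solution.

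These results concern the expectation, and we know of no earlier result on the tail of the regret in this game. More is known for its two neighbors. For bandits against an adaptive adversary, the optimal guarantee has order $\sqrt{KT\log(K/\delta)}$ for small $\delta$ and long horizons, see \cite{GL,BCC}. With full information, randomized exponential weights keep the regret below
\begin{equation}\label{eq:full}
\sqrt{\tfrac T2\log K}+\sqrt{\tfrac T2\log\tfrac1\delta}
\end{equation}
with probability at least $1-\delta$, see \cite[Corollary 4.2]{CBL}.

Our main contribution is a lower bound that shows when \eqref{eq:full} survives the hiding of the rewards, together with a matching upper bound. Let $K$ be even or equal to $3$, and let $\delta\leq1/2$. Up to a universal constant times $\sqrt T+\log(K/\delta)$, the optimal guarantee is
\begin{equation}\label{eq:intro}
\begin{cases}
\sqrt{\frac T2\log K}+\sqrt{\frac T2\log\frac1\delta}&\text{if }\delta\geq1/K,\\[6pt]
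\sigma_K\sqrt{2T\log\frac K\delta}&\text{if }\delta<1/K,
\end{cases}
\qquad\text{where }
\sigma_K^2=\begin{cases}\frac12-\frac1{4(K-1)}&\text{if $K$ is even},\\[4pt] \frac{28}{81}&\text{if }K=3.\end{cases}
\end{equation}
Thus \eqref{eq:full} remains attainable, within this error, down to $\delta=1/K$. For fixed even $K$, as $\delta\to0$ with $\log(1/\delta)=o(T)$, partial monitoring multiplies the optimal guarantee by the factor
\[
\sqrt{2-\frac1{K-1}}.
\]
For even $K$ we also show that $\sigma_K$ is the minimax constant in the law of the iterated logarithm for the regret. For every $K$, we identify the growth rate of the minimax exponential moments in the moderate deviation regime as the value of a finite dimensional maximization problem.

The lower bound in \eqref{eq:intro} comes from an oblivious adversary who rewards a random half of the actions. The regret is then large either because the forecaster's observed rewards are unlucky, or because the hidden rewards of some action are lucky. The second event has about $K$ chances to occur, and the threshold $\delta=1/K$ marks the point where both kinds of luck have to be paid for.

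The upper bounds use the verification argument of \cite{BEZ} with potentials of the form
\begin{equation}\label{eq:intropot}
\Big(\sum_{k=1}^K\Big(\int e^{\la x^k}\,m(dx)\Big)^{\theta}\Big)^{\zeta/\theta},\qquad \theta,\zeta\in(0,1].
\end{equation}
The correction $-\frac1{4(K-1)}$ is produced by the second derivative $D^2_{mm}$, which vanishes for linear potentials. We prove that, for each fixed $K$, every linear potential gives a strictly larger constant at high confidence. For tail bounds, the suggestion of \cite{BEZ} is therefore correct.

Several ingredients are borrowed. The adversary who rewards a random half of the actions is used for the expected regret with full information in \cite{KKW}. Conditional exponential moments are standard in risk-sensitive control \cite{Whittle}. The nested powers in \eqref{eq:intropot} and the two regimes in \eqref{eq:intro} are reminiscent of the generalized random energy model \cite{Derrida}. When several rates $\la$ are run together, we weight them as in \cite{KvE}.

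Two questions remain open. For odd $K\geq5$ in \eqref{eq:intro}, and for odd $K\geq3$ in the law of the iterated logarithm, we determine the constant only up to $O(K^{-2})$. Also, because of the error of order $\sqrt T$, our results do not give the leading constant when $K$ and $\delta$ are both fixed.

The plan is as follows. Section 2 describes the game and states the theorems. Section 3 studies the one-round quantity that defines $\sigma_K$. In Section 4 we build supersolutions and the corresponding strategies of the forecaster, and in Section 5 we prove the lower bounds.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $e=(1,\dots,1)\in\R^K$, and $\Pc(S)$ for the probability measures on $S$. For $b\in\Pc([K])$ and $z\in\R^K$, put $\Var_b(z)=\sum_kb_k(z^k)^2-(b\cdot z)^2$. The Frobenius norm is $\|\cdot\|$, and logarithms are natural. The letter $C$ and the symbol $O(\cdot)$ refer to universal constants, which may change from line to line. In particular they do not depend on $K$.

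\section{Formulation of the problem}

We consider the game of \cite[Section 2]{BEZ} started from zero regret. In round $t=1,2,\dots$, the forecaster picks $b_t\in\Pc([K])$ and the adversary picks $a_t\in\Pc(\{0,1\}^K)$. An action $I_t\sim b_t$ and a reward vector $J_t\sim a_t$ are drawn independently. Both players then observe $a_t$ and the signal $Y_t=(I_t,J_t^{I_t})$. Strategies $\beta$ of the forecaster and $\alpha$ of the adversary specify $b_t$ and $a_t$ as measurable functions of the public history $(a_s,Y_s)_{s<t}$. The regret vector and the regret are
\[
X_t^k=\sum_{s=1}^t\big(J_s^k-J_s^{I_s}\big),\qquad R_t=\max_{k\in[K]}X_t^k.
\]
Our main object is the minimax quantile
\[
Q_T(K,\delta)=\inf\big\{r:\ \text{there is $\beta$ such that }\P^{\alpha,\beta}(R_T>r)\leq\delta\text{ for all }\alpha\big\}.
\]
We denote by $\Fc_t$ the $\sigma$-field of the public history after round $t$, and by $\Gc_t$ the $\sigma$-field generated by $\Fc_t$ and $J_1,\dots,J_t$.

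\subsection{Beliefs and supersolutions}
Consider a single round played with $(a,b)$, and write $\P^{a,b}$, $\E^{a,b}$ for the corresponding probability and expectation. Set
\[
\e=1-2J^I,\qquad D^k=\1_{\{J^k\neq J^I\}},\qquad q^k=\P^{a,b}(D^k=1\,|\,Y).
\]
The regret vector moves by $\e D$. The sign $\e$ and the vector $q$ are functions of $(a,Y)$, so they are public.

The belief $m_t$ is the law of $X_t$ given $\Fc_t$, and $m_0$ is the Dirac mass at $0$. By \cite[Proposition 2.1]{BEZ}, we have $m_t=l(m_{t-1},a_t,Y_t)$, where $l(m,a,Y)$ is the convolution of $m$ with the conditional law of $\e D$ given $Y$. In particular, the moments $w^{k,\la}(m):=\int e^{\la x^k}m(dx)$ satisfy
\begin{equation}\label{eq:update}
w^{k,\la}(l(m,a,Y))=w^{k,\la}(m)\,\big(1+q^k(e^{\la\e}-1)\big).
\end{equation}

\begin{definition}
Let $\Phi(t,m)$ be a real function of $t\in\{0,\dots,T\}$ and of finitely supported $m\in\Pc(\Z^K)$. It is a \emph{supersolution} if for every $t<T$ and $m$ there is $b\in\Pc([K])$ such that
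\begin{equation}\label{eq:super}
\E^{a,b}\big[\Phi(t+1,l(m,a,Y))\big]\leq\Phi(t,m)\quad\text{for all }a.
\end{equation}
It \emph{certifies} $(r,\delta)$ if moreover $\Phi(0,m_0)\leq\delta$ and $\Phi(T,m)\geq m(\{x:\max_kx^k>r\})$ for all $m$. It is \emph{linear} if $\Phi(t,m)=\int\phi(t,x)\,m(dx)$ for some $\phi$.
\end{definition}

If the forecaster plays the $b$ in \eqref{eq:super}, then $\Phi(t,m_t)$ is a supermartingale. Hence a supersolution that certifies $(r,\delta)$ shows that $Q_T(K,\delta)\leq r$.

\subsection{Main results}
Define
\begin{equation}\label{eq:H}
H(b,a)=\E^{a,b}\big[b\cdot q-\Var_b(q)\big],\qquad\sigma_K^2=\sup_{b,a}H(b,a),
\end{equation}
and the explicit constants
\[
d_K=\frac{2\lfloor K^2/4\rfloor}{K^2},\qquad\lo^2=d_K-\frac{d_K^2}{K-1},\qquad\hi^2=\frac12-\frac1{4(K-1)}.
\]
Since $d_K=\frac12$ for even $K$ and $d_K=\frac12-\frac1{2K^2}$ for odd $K$, we have
\begin{equation}\label{eq:sizes}
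\lo^2\geq\max\Big\{\frac14,\frac12-\frac1K\Big\},\qquad0\leq\hi^2-\lo^2\leq\frac1{2K^2}.
\end{equation}
Proposition \ref{prop:sigma} shows that $\lo\leq\sigma_K\leq\hi$. It also shows that $\sigma_K=\lo$ if $K$ is even or $K=3$, which gives the values in \eqref{eq:intro}.

\begin{thm}\label{thm:quantile}
Let $K\geq2$, $T\geq1$ and $0<\delta\leq1/2$, and put $\Ec=\sqrt T+\log(K/\delta)$.

(i) If $\delta\geq1/K$, then
\[
\Big|Q_T(K,\delta)-\sqrt{\tfrac T2\log K}-\sqrt{\tfrac T2\log\tfrac1\delta}\,\Big|\leq C\Ec.
\]

(ii) If $\delta<1/K$, then
\[
\lo\sqrt{2T\log\tfrac K\delta}-C\Ec\ \leq\ Q_T(K,\delta)\ \leq\ \sigma_K\sqrt{2T\log\tfrac K\delta}+C\Ec.
\]
The lower bounds hold against a constant strategy $a_t=a^*$ that depends only on $K$.
\end{thm}

The two sides of (ii) agree up to $C\Ec$ when $K$ is even or $K=3$. By \eqref{eq:sizes}, they do so for every $K$ as long as $\log(1/\delta)\leq K^4$. For exponential moments there is no parity restriction.

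\begin{thm}\label{thm:moments}
Fix $K\geq2$. If $\la=\la_T>0$ satisfies $\la\to0$ and $\la^2T\to\infty$, then
\[
\inf_\beta\sup_\alpha\,\log\E^{\alpha,\beta}\big[e^{\la R_T}\big]=(1+o(1))\,\frac{\sigma_K^2\la^2T}2.
\]
\end{thm}

\begin{thm}\label{thm:lil}
Fix $K\geq2$, let the game continue forever, and put
\[
L=\limsup_{t\to\infty}\frac{R_t}{\sqrt{2t\log\log t}}.
\]
There is a strategy of the forecaster such that $L\leq\hi$ almost surely against every adversary. Against $a^*$, every forecaster has $L\geq\lo$ almost surely. For even $K$, both constants equal $\sigma_K$.
\end{thm}

\begin{thm}\label{thm:linear}
Let $K\geq2$, $T\geq1$ and $0<\delta\leq1/2$. If a linear supersolution certifies $(r,\delta)$, then
\[
r\geq\sqrt{2d_KT\log\tfrac1\delta}-C\big(\sqrt T+\log\tfrac1\delta\big).
\]
\end{thm}

\begin{rmk}
Fix $K$, and let $\delta\to0$ with $\log(1/\delta)=o(T)$.

(i) For $K\geq3$ we have $\lo^2\geq\frac{28}{81}>\frac14$. Hence no forecaster attains \eqref{eq:full}, even at leading order. The exact ratio for even $K$ is given in Corollary \ref{cor:price}.

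(ii) We have $d_K>\hi^2$ for every $K$, so linear potentials lose a constant factor. For $K=2$ this factor is at least $\sqrt2$.
\end{rmk}

\section{The one-round Hamiltonian}

Fix $(a,b)$ and denote
\[
\pi_{ik}=a(J^i\neq J^k),\qquad\pi_i=\sum_kb_k\pi_{ik},\qquad d=\sum_ib_i\pi_i,\qquad h_i=\pi_i-\Var_b(\pi_{i\,\cdot}).
\]
Since $I$ and $J$ are independent, we have $\E^{a,b}[q^k\,|\,I=i]=\pi_{ik}$ and
\begin{equation}\label{eq:basic}
\E^{a,b}[\e\,b\cdot q]=\E^{a,b}[b\cdot J-J^I]=0,\qquad
\E^{a,b}[b\cdot q]=d=2\,\E^{a,b}\big[(b\cdot J)(1-b\cdot J)\big]\leq\frac12.
\end{equation}
The function $q\mapsto b\cdot q-\Var_b(q)$ is concave, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
H(b,a)\leq\sum_ib_ih_i=d-\sum_ib_i\Var_b(\pi_{i\,\cdot}).
\end{equation}

Call $a$ \emph{symmetric} if it is invariant under $J\mapsto e-J$. This map preserves $D$ and reverses $\e$. Thus, for symmetric $a$, the sign $\e$ is fair and independent of $(I,D)$, we have $q^k=\pi_{Ik}$, and \eqref{eq:jensen} is an equality. The right side of \eqref{eq:jensen} is continuous in $(b,a)$ and does not change when $a$ is symmetrized. Hence the supremum in \eqref{eq:H} is attained at a pair with symmetric $a$.

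The feedback enters through $\pi_{ii}=0$. By the Cauchy--Schwarz inequality, this implies
\begin{equation}\label{eq:diag}
\sum_kb_k\pi_{ik}^2\geq\frac{\pi_i^2}{1-b_i}\qquad\text{whenever }b_i<1.
\end{equation}

Let $a^*$ be the uniform law on the vectors with $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$ ones. It is symmetric, and for $i\neq k$ it has
\[
\pi_{ik}=\pi_*:=\frac{d_K}{\rho},\qquad\text{where }\rho:=1-\frac1K.
\]

\begin{proposition}\label{prop:sigma}
For all $K\geq2$ we have $\lo\leq\sigma_K\leq\hi$. The three constants coincide for even $K$, and $\sigma_3^2=\underline\sigma_3^2=\frac{28}{81}$.
\end{proposition}

\begin{proof}
For uniform $b$,
\begin{equation}\label{eq:split}
H(b,a^*)=\rho\pi_*(1-\pi_*)+\rho^2\pi_*^2=\lo^2.
\end{equation}
For the upper bound, note that $H=0$ if $b$ is a Dirac mass. Otherwise, \eqref{eq:jensen}, \eqref{eq:diag} and the Cauchy--Schwarz inequality with $\sum_i(1-b_i)=K-1$ yield
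\[
H(b,a)\leq d-\sum_i\frac{(b_i\pi_i)^2}{1-b_i}\leq d-\frac{d^2}{K-1}.
\]
The last expression increases in $d\in[0,\frac12]$, so it is at most $\hi^2$. For even $K$ we have $\lo=\hi$.

Let now $K=3$. It suffices to bound the right side of \eqref{eq:jensen} when all $b_i>0$. Put $\xi=2J-e$ and $\Gamma=\E^{a,b}[\xi\xi^\top]$, so that $\Gamma_{ik}=1-2\pi_{ik}$. Let $S=\diag(\sqrt{b_i})$, let $P$ be the orthogonal projection onto $(Se)^\perp$, and set $M=S\Gamma S$ and $N=PMP$. Then
\[
\Tr N=1-b^\top\Gamma b=2d,\qquad\|N\|^2\leq\|MP\|^2=4\sum_ib_i\Var_b(\pi_{i\,\cdot}).
\]
As $\|P\|^2=2$, the right side of \eqref{eq:jensen} is at most
\[
\tfrac12\Tr N-\tfrac14\|N\|^2=\tfrac12-\tfrac14\|P-N\|^2.
\]
We test $P-N$ against the matrix $W=S^{-1}(Id-\frac13ee^\top)S^{-1}$, which satisfies $W=PWP$. A sum of three signs has absolute value at least one, so
\[
\Tr(NW)=\Tr(MW)=3-\tfrac13\E^{a,b}[(e\cdot\xi)^2]\leq\tfrac83.
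\]
Next, $x:=\Tr W=\frac23\sum_ib_i^{-1}\geq6$. Since $b_1b_2+b_1b_3+b_2b_3\leq\frac13$, we also have
\[
\|W\|^2=\frac49\sum_i\frac1{b_i^2}+\frac29\sum_{i<k}\frac1{b_ib_k}=x^2-\frac2{3b_1b_2b_3}\leq x^2-3x.
\]
Therefore
\[
\|P-N\|^2\geq\frac{(x-8/3)^2}{x^2-3x}\geq\frac{50}{81},
\]
where the last step follows from $81(x-\frac83)^2-50(x^2-3x)=(x-6)(31x-96)\geq0$. We conclude that $H\leq\frac12-\frac{25}{162}=\frac{28}{81}$.
\end{proof}

For Theorem \ref{thm:lil}, a single forecaster has to control many exponential moments at once. The next inequality shows that mixing rates does not push the constant above $\hi$. If $p$ is a probability on finitely many pairs $(k,\la)\in[K]\times(0,\infty)$, we write $\av{\cdot}$ and $\Var_p$ for the mean and the variance over $(k,\la)\sim p$. We associate with $p$ the mixed action
\begin{equation}\label{eq:b}
b_k=\frac1{\av\la}\sum_\la\la\,p(k,\la).
\end{equation}

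\begin{proposition}\label{prop:multi}
Let $b$ be given by \eqref{eq:b}, and assume that all $b_k>0$. Then for every $a$,
\[
\E^{a,b}\Big[\av{\la^2q^k(1-q^k)}+\av{\la q^k}^2\Big]\leq\hi^2\,\av{\la^2}.
\]
\end{proposition}

\begin{proof}
The integrand equals $\av{\la^2q^k}-\Var_p(\la q^k)$, which is concave in $q$. Hence the left side is at most $\av{\la^2v_k}+\av\la^2s^2$, where
\[
v_k=\sum_ib_i\pi_{ik}(1-\pi_{ik})\leq\frac14\leq\hi^2,\qquad s=\Big(\sum_ib_i\pi_i^2\Big)^{1/2}.
\]
By Jensen's inequality, $\av{\la^2(\hi^2-v_k)}\geq\av\la^2\big(\sum_kb_k(\hi^2-v_k)^{1/2}\big)^2$. So it suffices to prove
\begin{equation}\label{eq:goal}
\sum_kb_k\sqrt{\hi^2-v_k}\geq s.
\end{equation}
If $K=2$, then $\frac14-v_1-s^2=(\frac12-b_2\pi_{12})^2\geq0$, and likewise for $v_2$. This gives \eqref{eq:goal}.

Suppose that $K\geq3$, and put $\kappa=\frac1{K-1}\leq\frac12$. With $\xi=2J-e$, define
\[
g_k=1-2\pi_k=\E^{a,b}[\xi^k\,(b\cdot\xi)],\qquad\gamma=\sum_kb_kg_k=\E^{a,b}[(b\cdot\xi)^2],\qquad z_k=\frac{\kappa(1-b_k)}{b_k}.
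\]
Then $g_k^2\leq\gamma\leq1$, so that $4s^2=1-2\gamma+\sum_kb_kg_k^2\leq1-\gamma$. Let $y_k=\frac{1-z_k}2-g_k$. Since $\sum_kb_kz_k=1$, we have $\sum_kb_ky_k=-\gamma$.

By \eqref{eq:diag}, $v_k\leq\pi_k-\pi_k^2/(1-b_k)$. Using this and then the Cauchy--Schwarz inequality, we get
\begin{align*}
4(\hi^2-v_k)&\geq1-\kappa+g_k^2+\frac{\kappa(1-g_k)^2}{z_k}\\
&=1+2\kappa y_k+g_k^2+\frac{\kappa(2y_k+g_k)^2}{z_k}\ \geq\ 1+2\kappa y_k+\frac{4\kappa^2y_k^2}{\kappa^2+\kappa z_k}.
\end{align*}
If $1+\kappa y_k>0$, then $\kappa z_k<2+3\kappa$ and hence $\kappa^2+\kappa z_k<4$. In that case the right side is at least $(1+\kappa y_k)^2$. Thus $2(\hi^2-v_k)^{1/2}\geq1+\kappa y_k$ in all cases. Averaging over $b$,
\[
2\sum_kb_k\sqrt{\hi^2-v_k}\geq1-\kappa\gamma\geq1-\frac\gamma2\geq\sqrt{1-\gamma}\geq2s.\qedhere
\]
\end{proof}

\section{Upper bounds by nonlinear supersolutions}

Let $\Lambda\subset(0,1]$ be a finite nonempty set with largest element $\la_*$, let $\theta,\zeta\in(0,1]$, and let $\tau>0$. We consider
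\begin{equation}\label{eq:Phi}
\Phi(t,m)=\Big(\sum_{k\in[K]}\sum_{\la\in\Lambda}\big(e^{-\tau\la^2t/2}\,w^{k,\la}(m)\big)^\theta\Big)^{\zeta/\theta}.
\end{equation}
Let $p(k,\la)$ be the probability proportional to the $(k,\la)$ term of this sum. At $(t,m)$, the forecaster plays the mixed action $b$ given by \eqref{eq:b}. By \eqref{eq:update}, this strategy stores only $K|\Lambda|$ numbers and uses only the pairwise marginals of $a_t$.

\begin{proposition}\label{prop:super}
There is a universal constant $C_0\geq1$ with the following property. Suppose that $\la_*\leq1/C_0$ and $\tau=h+C_0\la_*$, where one of the following holds:
\begin{enumerate}
\item[(a)] $|\Lambda|=1$, $\zeta=1$ and $h=(1-\theta)\sigma_K^2+\theta/2$;
\item[(b)] $|\Lambda|=1$, $\theta=1$ and $h=(1+\zeta)/4$;
\item[(c)] $\zeta=1$ and $h=\hi^2+\theta$.
\end{enumerate}
Then $\Phi$ and $b$ satisfy \eqref{eq:super} for all $t$ and $m$.
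\end{proposition}

\begin{proof}
In all three cases $\tau\leq3$, and the error terms below are uniform over $\tau\leq3$. By \eqref{eq:update}, we have $\Phi(t+1,l(m,a,Y))=\Phi(t,m)\,e^{\zeta U}$, where $U=\frac1\theta\log\av{e^{\theta u}}$ and
\[
u(k,\la)=\log\big(1+q^k(e^{\la\e}-1)\big)-\frac{\tau\la^2}2=\e\la q^k+\frac{\la^2}2\big(q^k(1-q^k)-\tau\big)+O(\la^3).
\]
Note that $|u|\leq3\la\leq3$. For $s\in[0,1]$, the third derivative of $s\mapsto\log\av{e^{su}}$ is the third central moment of $u$ under a law whose density with respect to $p$ is at most $e^6$. It is therefore $O(\av{\la^3})$. Taylor's formula and the inequality $\av\la\av{\la^2}\leq\av{\la^3}$ give
\[
U=\e\av{\la q^k}+\frac12\Big(\av{\la^2q^k(1-q^k)}+\theta\Var_p(\la q^k)-\tau\av{\la^2}\Big)+O(\av{\la^3}).
\]
In particular $U=O(\av\la)$ and $U^2=\av{\la q^k}^2+O(\av{\la^3})$. Expanding the exponential, we find
\begin{equation}\label{eq:expansion}
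e^{\zeta U}=1+\zeta\e\av{\la q^k}+\frac\zeta2\Big(\Sigma-\tau\av{\la^2}+O(\la_*\av{\la^2})\Big),
\end{equation}
where
\[
\Sigma=\av{\la^2q^k(1-q^k)}+\theta\Var_p(\la q^k)+\zeta\av{\la q^k}^2.
\]
Since $\av{\la q^k}=\av\la\,b\cdot q$, the first order term has mean zero by \eqref{eq:basic}. Choose $C_0\geq1$ at least as large as the constant in the error term of \eqref{eq:expansion}. It then suffices to check that $\E^{a,b}[\Sigma]\leq h\av{\la^2}$.

In case (a), $\Sigma=\la^2(b\cdot q-(1-\theta)\Var_b(q))$. Its mean is $\la^2((1-\theta)H(b,a)+\theta d)\leq h\la^2$. In case (b), $\Sigma=\la^2(b\cdot q-(1-\zeta)(b\cdot q)^2)$. Its mean is at most $\la^2(d-(1-\zeta)d^2)\leq h\la^2$, because $d\leq\frac12$. Case (c) follows from Proposition \ref{prop:multi} and $\Var_p(\la q^k)\leq\av{\la^2}$.
\end{proof}

\begin{rmk}
The expansion \eqref{eq:expansion} has a simple reading in terms of the Wasserstein derivatives used in \cite[Section 3]{BEZ}. In case (a), after integrating the space variables against $m$, these derivatives are
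\[
D_m\Phi=\la\Phi\,b,\qquad D_xD_m\Phi=\la^2\Phi\diag(b),\qquad D^2_{mm}\Phi=-(1-\theta)\la^2\Phi\,\big(\diag(b)-bb^\top\big).
\]
So the forecaster plays the normalized gradient. The term $b\cdot q$ in $H$ comes from $D_xD_m\Phi$, and the gain $-\Var_b(q)$ comes from $D^2_{mm}\Phi$.
\end{rmk}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:quantile} and \ref{thm:moments}]
Put $A=\log K$ and $B=\log(1/\delta)$, and take $\Lambda=\{\la\}$. Since $\theta,\zeta\leq1$,
\[
\int e^{\zeta\la\max_kx^k}m(dx)\leq\Big(\sum_kw^{k,\la}(m)\Big)^\zeta\leq e^{\zeta\tau\la^2T/2}\,\Phi(T,m).
\]
Also $\Phi(0,m_0)=K^{\zeta/\theta}$. In cases (a) and (b), Proposition \ref{prop:super} therefore gives, against every adversary,
\begin{equation}\label{eq:mgf}
\frac1{\zeta\la}\log\E\big[e^{\zeta\la R_T}\big]\leq\frac A{\theta\la}+\frac{h\la T}2+C\la^2T.
\end{equation}
Taking $C\geq C_0^2$, this holds for $\la>1/C_0$ as well, with any strategy, because $R_T\leq T$. Case (a) with $\theta=(\la^2T)^{-1/2}$ proves the upper bound in Theorem \ref{thm:moments}.

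For the quantile, let $S=A/\theta+B/\zeta$ and $\la=\sqrt{2S/(hT)}$. As $h\geq\frac14$, Markov's inequality and \eqref{eq:mgf} yield
\[
Q_T(K,\delta)\leq\sqrt{2hST}+CS.
\]
We choose the parameters in three ranges. In each of them $S\leq2(A+B)$.

If $B\leq A$, use (b) with $\zeta=\sqrt{B/A}$. Then $S=(1+\zeta)A$ and $\sqrt{2hS}=\sqrt{A/2}+\sqrt{B/2}$.

If $A<B\leq K^2$, use (a) with $\theta=1$. By \eqref{eq:sizes}, we have $1-\sqrt2\,\sigma_K\leq2/K$. Hence
\[
\sqrt{2hS}=\sqrt{A+B}\leq\sigma_K\sqrt{2(A+B)}+C.
\]

If $B>K^2$, use (a) with $\theta=A/\sqrt B\leq1$. Then $S=B+\sqrt B$ and $h\leq\sigma_K^2+\theta/K\leq\sigma_K^2+1/\sqrt B$. Hence $\sqrt{2hS}\leq\sigma_K\sqrt{2B}+C$.
\end{proof}

\begin{rmk}
(i) When $T\geq C\log(K/\delta)$, the rate chosen above is at most $1/C_0$. The upper bound in Theorem \ref{thm:quantile} is then certified by a constant multiple of \eqref{eq:Phi}, so it can be compared directly with Theorem \ref{thm:linear}.

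(ii) In case (b) the strategy does not depend on $\zeta$. Letting $\zeta\to0$ in \eqref{eq:mgf} with $\la=\sqrt{8A/T}$ gives $\E[R_T]\leq\sqrt{\frac T2\log K}+C\log K$. The leading term is half of the bound $\sqrt{2T\log K}$ in \cite[Example 4.1]{BEZ}.
\end{rmk}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:lil}]
We first derive a maximal inequality in case (c). For fixed $(k,\la)$, let
\[
Z_t=\Phi(t,m_t)\,\frac{e^{\la X_t^k}}{w^{k,\la}(m_t)}\ \geq\ e^{\la X_t^k-\tau\la^2t/2}.
\]
By \eqref{eq:update}, the conditional mean of the fraction given $\Gc_{t-1}$ and $Y_t$ is its value at time $t-1$. Averaging next over $Y_t$ and using Proposition \ref{prop:super}, we see that $Z$ is a $(\Gc_t)$-supermartingale. It starts at $(K|\Lambda|)^{1/\theta}$. By Ville's inequality and a union bound, for $u\geq0$,
\begin{equation}\label{eq:ville}
\P\Big(\sup_{t\geq0,\,k\in[K],\,\la\in\Lambda}\big(\la X_t^k-\tfrac12\tau\la^2t\big)>c+u\Big)\leq e^{-u},\qquad c:=\Big(1+\frac1\theta\Big)\log(K|\Lambda|).
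\end{equation}

Let block $j$ consist of the rounds in $(2^j,2^{j+1}]$. The forecaster plays arbitrarily in finitely many initial blocks. In each later block $j$, the strategy of case (c) is restarted from the belief $m_0$, with
\[
\Lambda_j=\{\nu2^{-j/2}:\ \nu\in\Z,\ 1\leq\nu\leq\log j\},\qquad\theta_j=(\log j)^{-1/2}.
\]
The corresponding constants satisfy $\tau_j\to\hi^2$ and $c_j=o(\log j)$.

Let $\Xi_j\geq0$ be the supremum in \eqref{eq:ville} for the regret accumulated within block $j$. The bound \eqref{eq:ville} holds conditionally on $\Gc_{2^j}$. For $\eta>0$ it gives
\[
\E\big[e^{(\Xi_j-c_j)/(1+\eta)}\,\big|\,\Gc_{2^j}\big]\leq1+\frac1\eta.
\]
Hence, for fixed $n\geq0$, the sum $\sum_{i=j-n}^j(\Xi_i-c_i)$ exceeds $(1+\eta)^2\log j$ with probability at most $(1+1/\eta)^{n+1}j^{-1-\eta}$. By the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:BC}
\limsup_{j\to\infty}\frac1{\log j}\sum_{i=j-n}^j\Xi_i\leq1\qquad\text{for every }n\geq0.
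\end{equation}

Fix $n$, let $t$ lie in block $j$, and put $\la=\sqrt{2\log j/(\hi^2t)}$. For $j-n\leq i\leq j$, the number $\la2^{i/2}$ has order $\sqrt{\log j}$. So $\Lambda_i$ contains a rate $\la_i=(1+o(1))\la$. During the first $s$ rounds of block $i$, each $X^k$ increases by at most $\Xi_i/\la_i+\tau_i\la_is/2$. Summing over these blocks and using \eqref{eq:BC}, we get
\[
X_t^k-X_{2^{j-n}}^k\leq(1+o(1))\Big(\frac{\log j}\la+\frac{\hi^2\la t}2\Big)=(1+o(1))\,\hi\sqrt{2t\log j}.
\]
The case $n=0$ shows that $X^k$ increases by at most $2\sqrt{2^i\log i}$ over block $i$, for all large $i$. Hence $X^k_{2^{j-n}}\leq C2^{-n/2}\sqrt{t\log j}$ for all large $j$. Since $\log j\sim\log\log t$, we obtain $L\leq\hi+C2^{-n/2}$. It remains to let $n\to\infty$.
\end{proof}

\section{Lower bounds by constant strategies of the adversary}

We begin with a uniform version of Cram\'er's change of measure.

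\begin{lemma}\label{lem:tilt}
Let $Z$ be a finite sum of independent centered variables, each with values in an interval of length one, and let $V=\Var(Z)$. For every $\ell\geq0$ there is $\la\in[0,1]$ such that the probability $d\widetilde\P=e^{\la Z}d\P/\E[e^{\la Z}]$ satisfies
\[
\widetilde\E[Z]\geq\sqrt{2V\ell}-4\sqrt V-2\ell,\qquad\P(G)\geq e^{-\ell}\big(\widetilde\P(G)-\tfrac1{16}\big)\quad\text{for every event }G.
\]
Moreover,
\begin{equation}\label{eq:tail}
\P\big(Z\geq\sqrt{2V\ell}-11\sqrt V-2\ell\big)\geq\tfrac78e^{-\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(s)=\log\E[e^{sZ}]$. Under any tilt, each summand stays within distance one of its mean. Hence $|\psi'''|\leq\psi''$, and $Ve^{-s}\leq\psi''(s)\leq Ve^s$ for $s\geq0$.

If $\ell\leq8$ or $V\leq2\ell$, the first two claims hold with $\la=0$. Otherwise put $y=\sqrt{2\ell}-4$, and define $\la$ by $\la e^{\la/2}\sqrt V=y$. Then $0<\la\leq y/\sqrt V\leq1$, and
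\[
\psi'(\la)\geq V(1-e^{-\la})\geq V\la e^{-\la/2}=y\sqrt Ve^{-\la}\geq y\sqrt V-y^2.
\]
This proves the first claim. Under $\widetilde\P$, the log-density $\la Z-\psi(\la)$ has mean $\int_0^\la s\psi''(s)\,ds\leq y^2/2$ and variance $\la^2\psi''(\la)\leq y^2$. By Chebyshev's inequality, it is at most $y^2/2+4y\leq\ell$ with $\widetilde\P$-probability at least $\frac{15}{16}$. This proves the second claim.

In both cases $\psi''(\la)\leq3V$, so the event $G=\{Z\geq\widetilde\E[Z]-7\sqrt V\}$ has $\widetilde\P(G)\geq\frac{15}{16}$. This gives \eqref{eq:tail}.
\end{proof}

We also need negative association. A random vector has this property if increasing functions of disjoint sets of its coordinates have nonpositive covariance. By \cite{JP}, the indicator vector of a uniform random subset of fixed size is negatively associated. The property passes to subvectors, to unions of independent vectors, and to increasing functions of disjoint groups of coordinates. It implies that $\P(Z^k<r\text{ for all }k)\leq\prod_k\P(Z^k<r)$. By the definition, it is also preserved under $Z\mapsto-Z$.

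In the next proposition, $\ell_1$ measures the bad luck in the observed rewards, and $\ell_2$ measures the good luck in the hidden rewards.

\begin{proposition}\label{prop:lower}
For $\ell_1,\ell_2\geq0$ and $\nu\in[0,1]$, put
\[
r(\nu)=\nu\pi_*\sqrt{2T\ell_1}+\sqrt{2\nu\pi_*(1-\pi_*)T\ell_2}-18\sqrt T-4(\ell_1+\ell_2).
\]
If the adversary plays $a^*$ in every round, then for every forecaster,
\begin{align}
\P\big(R_T\geq r(1-\tfrac1K)\big)&\geq\tfrac{49}{64}\,e^{-\ell_1-\ell_2},\label{eq:one}\\
\P\big(R_T\geq r(1-\tfrac2K)\big)&\geq\tfrac78\,e^{-\ell_1}\big(1-\exp(-\tfrac7{16}Ke^{-\ell_2})\big).\label{eq:many}
\end{align}
\end{proposition}

\begin{proof}
We have $X_T=\sum_t\e_tD_t$. Since $a^*$ is symmetric, $\e_t$ is a fair sign independent of $\Gc_{t-1}$ and $(I_t,D_t)$. The forecaster sees only the signals, so $D_1,\dots,D_T$ are independent given $\Fc_T$.

Their conditional laws are as follows. For even $K$, $D_t$ is the indicator of a uniform subset of $[K]\setminus\{I_t\}$ of size $K/2$. For odd $K$, it is the indicator of a uniform subset of $[K]$ of size $(K+1)/2$, with $I_t$ removed if present. In both cases, $X_T$ is negatively associated given $\Fc_T$. If $n_k$ denotes the fraction of rounds with $I_t\neq k$, then
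\begin{equation}\label{eq:cond}
\E[X_T^k\,|\,\Fc_T]=\pi_*\sum_{t=1}^T\e_t\1_{\{I_t\neq k\}},\qquad\Var(X_T^k\,|\,\Fc_T)=\pi_*(1-\pi_*)n_kT.
\end{equation}

Apply Lemma \ref{lem:tilt} to $Z=\frac12\sum_t\e_t$ with $\ell=\ell_1$. Under $\widetilde\P$, the conditional mean of $\e_t$ given $\Fc_{t-1}$ and $I_t$ is a constant $\mu\geq0$, and
\[
\mu T\geq\sqrt{2T\ell_1}-4\sqrt T-4\ell_1.
\]
Let $M^k=\sum_t(\e_t-\mu)\1_{\{I_t=k\}}$ and $M=\sum_kM^k$. By orthogonality of martingale increments, $\widetilde\E[|M|^2]\leq T$ and $\widetilde\E[\sum_k|M^k|^2]\leq T$. Hence the event
\[
G=\Big\{|M|^2+\sum_k|M^k|^2\leq32T\Big\}\in\Fc_T
\]
has $\widetilde\P(G)\geq\frac{15}{16}$, and so $\P(G)\geq\frac78e^{-\ell_1}$.

On $G$ we have $|M-M^k|\leq8\sqrt T$ for all $k$. The conditional mean in \eqref{eq:cond} equals $\pi_*(n_k\mu T+M-M^k)$. So on $G$, for every $k$ with $n_k\geq\nu$, this mean is at least $\nu\pi_*\sqrt{2T\ell_1}-12\sqrt T-4\ell_1$. The conditional variance is at most $T/4$. Applying \eqref{eq:tail} conditionally on $\Fc_T$, with $\ell=\ell_2$, we obtain
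\[
\P\big(X_T^k\geq r(\nu)\,\big|\,\Fc_T\big)\geq\tfrac78e^{-\ell_2}\qquad\text{on }G\cap\{n_k\geq\nu\}.
\]
Since $\sum_k(1-n_k)=1$, some action has $n_k\geq1-\frac1K$. This proves \eqref{eq:one}. For the same reason, at least $K/2$ actions have $n_k\geq1-\frac2K$. Negative association then proves \eqref{eq:many}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:quantile}]
Let $A=\log K$, $B=\log(1/\delta)$ and $B'=B-\log2\geq0$. Note that $Q_T(K,\delta)\geq r$ whenever every forecaster has $\P(R_T\geq r)>\delta$ against $a^*$.

First take $\ell_1=B'\rho^2\pi_*^2/\lo^2$ and $\ell_2=B'-\ell_1$. By \eqref{eq:split} and \eqref{eq:one},
\begin{equation}\label{eq:single}
\P\big(R_T\geq\lo\sqrt{2TB'}-18\sqrt T-4B'\big)\geq\tfrac{49}{32}\delta>\delta.
\end{equation}
If $B>K^2$, then $\sqrt{A+B}-\sqrt{B'}\leq C$, so \eqref{eq:single} proves the claim. If $K\leq3$ and $B\leq K^2$, the main terms in the theorem are $O(\sqrt T)$, and \eqref{eq:single} is again enough.

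Suppose now that $K\geq4$ and $B\leq K^2$. Put $x=\frac12\max\{B-A,0\}$ and
\[
\ell_1=B'-x\geq0,\qquad\ell_2=A-\log4+x\geq0.
\]
By concavity, $1-e^{-7y/4}\geq\frac34y$ for $y\in[0,1]$. So the right side of \eqref{eq:many} is at least $\frac{21}{32}e^{-B'}>\delta$. We have $\pi_*=\frac12+O(1/K)$ and $\ell_1+\ell_2\leq A+B\leq2K^2$. Therefore
\[
r(1-\tfrac2K)\geq\sqrt{\tfrac T2}\,\big(\sqrt{\ell_1}+\sqrt{\ell_2}\big)-C\Ec.
\]
If $B\leq A$, then $\sqrt{\ell_1}+\sqrt{\ell_2}\geq\sqrt A+\sqrt B-C$, which proves (i). If $B>A$, then both $\ell_1$ and $\ell_2$ are at least $\frac{A+B}2-\log4$. The right side is then at least $\sqrt{T(A+B)}-C\Ec$. This proves (ii), because $2\lo^2\leq1$.
\end{proof}

Let $Q_T^{\rm full}(K,\delta)$ be the minimax quantile in the game where $J_t$ is revealed after each round.

\begin{corollary}\label{cor:price}
Fix an even $K$. If $\delta\to0$ and $\log(1/\delta)=o(T)$, then
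\[
\frac{Q_T(K,\delta)}{Q_T^{\rm full}(K,\delta)}\longrightarrow\sqrt{2-\frac1{K-1}}.
\]
\end{corollary}

\begin{proof}
Against $a^*$, we have $R_T\geq\frac1K\sum_kX_T^k=\frac12\sum_t\e_t$. The signs are independent and fair even with full information. Thus \eqref{eq:tail} with $\ell=\log\frac1{2\delta}$, together with \eqref{eq:full}, gives $Q_T^{\rm full}(K,\delta)\sim\sqrt{\frac T2\log\frac1\delta}$. By Theorem \ref{thm:quantile}, the ratio tends to $2\sigma_K$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:lil}]
Fix an integer $N\geq2$, and let $t_j=N^j$. Apply \eqref{eq:single} to the rounds in $(t_{j-1},t_j]$, conditionally on $\Gc_{t_{j-1}}$ and with $\delta=1/j$. By L\'evy's conditional Borel--Cantelli lemma, almost surely,
\[
\max_k\big(X_{t_j}^k-X_{t_{j-1}}^k\big)\geq(\lo-o(1))\sqrt{2(t_j-t_{j-1})\log j}
\]
for infinitely many $j$. Against $a^*$, each $X^k$ is a martingale with increments bounded by one. By Azuma's inequality, $\P(X_{t_{j-1}}^k<-2\sqrt{t_{j-1}\log j})\leq j^{-2}$, so almost surely only finitely many of these events occur. Hence $L\geq\lo\sqrt{1-1/N}-\sqrt{2/N}$, and we let $N\to\infty$.
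\end{proof}

For Theorem \ref{thm:moments}, we do not know that the maximizer of $H$ has uniform $b$. The adversary therefore perturbs the mean rewards so that all actions are equally good for the forecaster, up to third order in $\la$. The role of the subsolution is played by a geometric mean of exponential moments.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:moments}]
Let $(b^\circ,a^\circ)$ maximize $H$, with $a^\circ$ symmetric. Define $\pi_{ik}$ and $h_i$ from this pair as in Section 3. Then $0\leq h_i\leq1$ and $\sum_ib_i^\circ h_i=\sigma_K^2$. Let $a'$ be the product of Bernoulli laws with means $h_i/2$. For $\la\leq\frac12$, let the adversary play $a=(1-\la)a^\circ+\la a'$ in every round, and set
\[
\Psi(m)=\prod_kw^{k,\la}(m)^{b_k^\circ}\leq\int e^{\la\max_kx^k}m(dx).
\]
Suppose that the forecaster draws action $i$. Both values of $J^i$ have probability $\frac12$ under $a^\circ$, so $q^k=\pi_{ik}+O(\la)$. By \eqref{eq:update},
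\[
\frac{\Psi(l(m,a,Y))}{\Psi(m)}=1+\la\e\,b^\circ\cdot q+\frac{\la^2}2h_i+O(\la^3).
\]
Moreover,
\[
\E[\e\,b^\circ\cdot q\,|\,I=i]=\E[b^\circ\cdot J-J^i]=\frac\la2\big(\sigma_K^2-h_i\big).
\]
So the conditional mean of the ratio is $1+\frac12\sigma_K^2\la^2+O(\la^3)$ for every $i$. Since $\Psi(m_0)=1$, every forecaster satisfies
\[
\E\big[e^{\la R_T}\big]\geq\E[\Psi(m_T)]\geq\big(1+\tfrac12\sigma_K^2\la^2-C\la^3\big)^T
\]
for small $\la$. This proves the claim.
\end{proof}

Finally, we show that any guarantee certified by a linear potential can be met against $a^*$ without looking at the signals.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\Phi$ be a linear supersolution that certifies $(r,\delta)$. Starting from $\overline m_0=m_0$, let $b_{t+1}$ be a mixed action for which \eqref{eq:super} holds at $(t,\overline m_t)$, and put
\[
\overline m_{t+1}=\E^{a^*,b_{t+1}}\big[l(\overline m_t,a^*,Y)\big].
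\]
The sequence $(b_t)$ is deterministic. If the forecaster plays it against $a^*$, then $\overline m_t$ is the unconditional law of $X_t$. By linearity and \eqref{eq:super}, we have $\Phi(t+1,\overline m_{t+1})\leq\Phi(t,\overline m_t)$. Hence this forecaster satisfies $\P(R_T>r)\leq\delta$.

On the other hand, the increments of each $X^k$ are now independent, centered and bounded by one. Their total variance is $\pi_*\sum_t(1-(b_t)_k)\leq T$, and for some $k$ it is at least $\rho\pi_*T=d_KT$. Applying \eqref{eq:tail} to $X_T^k/2$ with $\ell=\log\frac1{2\delta}$, we get
\[
\P\big(R_T\geq\sqrt{2d_KT\ell}-11\sqrt T-4\ell\big)\geq\tfrac74\delta>\delta.
\]
Thus $r\geq\sqrt{2d_KT\ell}-11\sqrt T-4\ell$, which gives the stated bound.
\end{proof}

\end{document}
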